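# How Many Covariates Can a Trial Leave Unrecorded? Sharp Thresholds for Ecological Bounds on Treatment Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Treatment decisions often use covariates that the supporting trial did not record. Yamin, Sharma, Kennedy and Wilder bound the effect conditional on such covariates by requiring it to average to the effect that the trial identifies. We determine how far this principle can be pushed when a trial may record any $k$ of $d$ covariates on each participant. For conditionally independent covariates, the best possible bounds for a patient pass from vacuous to nearly a point at $k=\sum_j\min\{1,2(1-\nu_j)\}$, where $\nu_j$ is the probability of the patient's $j$th value. The transition has width of order $k^{1/3}$. For binary covariates of prevalence $p<1/2$, worst-case average width and minimax regret share the threshold $(3p-2p^2)d$, whereas the original bounds need $d-O(1)$ recorded covariates. We also find the exact asymptotic worst case under arbitrary dependence. An exponentially small departure from independence can raise the threshold to $2\sqrt{p(1-p)}\,d$, and no vanishing departure raises it further.

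## 1 Introduction

A hospital usually knows more about its patients than a trial knew about its participants. Its records may list a hundred diagnoses where the trial's intake form had room for twenty. Yamin et al. (2024) showed that the conditional average treatment effect (CATE) given all this information is still partially identified, because it must average to the CATE given the recorded covariates. Their bounds weaken quickly as covariates go missing. If the trial finds no effect, they exclude nothing for a patient whose unrecorded values have joint probability at most $1/2$. Seven independent diagnoses of prevalence 10% make this true of every patient. We ask how much of this loss is unavoidable.

To answer this, we limit only the number of covariates recorded per participant. Different participants may receive different forms, and the analyst may combine all the resulting constraints. The answer is a sharp threshold. With many independent diagnoses of prevalence 10%, recording a little over 28% of them per participant nearly identifies the fully conditional CATE. With a little under 28%, no design or analysis has asymptotically smaller worst-case regret than a coin toss, even with unlimited data.

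We first extend the bounds of Yamin et al. to this setting in closed form. Second, we locate the threshold for each patient under conditional independence, together with the exact order of the transition. The lower bound uses Blaschke products to build large treatment effects that no admissible design can detect. Third, we derive the limits of average width and minimax regret. Finally, we remove independence and determine the worst case over all laws of binary covariates with bounded prevalences.

**Additional related work:** Ecological bounds go back to Duncan and Davis (1953) and Cross and Manski (2002). Li, Litvin and Manski (2022) combine subgroup results reported one covariate at a time, which corresponds to $k=1$. Rotating forms among participants is the split questionnaire design of Raghunathan and Grizzle (1995).

The closest mathematical work is that of Benjamini, Gurel-Gurevich and Peled (2012). Their Theorem 27 concerns the least number of $k$-wise independent Bernoulli($p$) bits that can avoid being all zero. They show that it is at least $k/(2p)$, and at most $O(kp^{-1}\log(1/p))$ when $1/p$ is a prime power. Our Theorem 2 implies that their lower bound is asymptotically exact for every fixed $p\le1/2$. Our Theorem 1 adapts the squared-polynomial argument behind their Theorem 23; see also Peled, Yadin and Yehudayoff (2008).

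The duality between matching marginals and polynomial approximation, and the use of Chebyshev polynomials in it, are standard (Linial and Nisan, 1990; Bun and Thaler, 2022). In the dependent case, the order $d\sqrt p$ is known from approximate degree and quantum search (Paturi, 1992; Beals et al., 2001). Our contribution there is the exact constant for arbitrary laws and effects. The same constant appears for univariate polynomials in Rakhmanov (2007) and in the $L^2$ uncertainty principle of Polyanskiy and Samorodnitsky (2016). Theorem 4(b) combines the easy direction of that principle with the familiar device of multiplying parity by a square. The reciprocal weights in Theorem 4(a) are borrowed from quantum query algorithms (Beigi and Taghavi, 2020).

## 2 Problem Setup

Covariates $V$ are recorded on everyone. The target population also supplies finitely valued covariates $W=(W_1,\dots,W_d)$. Write $X=(V,W)$ and $x=(v,w)$. The potential outcomes lie in $[a,b]$, and $B=b-a$. Treatment $A$ is randomized given $V$, with both arms possible, and the study covers the target's values of $V$.

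As in Yamin et al., the two populations share the functions
$$\nu(v,w)=\mathbb P(W=w\mid V=v),\qquad \tau(x)=\mathbb E[Y^1-Y^0\mid X=x].$$
We treat the target covariate law as known, take unconditional expectations under it, and ignore cells of probability zero. The letters $c,C$ denote positive absolute constants that may change between occurrences.

A *design with budget* $k\in\{0,\dots,d\}$ records $V,A,Y$ and at most $k$ coordinates of $W$ on each participant. It may choose coordinates randomly and sequentially, using anything recorded so far. This includes any collection of trials with different forms. The *rotating design* records a uniformly random $k$-subset. It identifies every restricted CATE
$$\tau_S=\mathbb E[\tau(X)\mid V,W_S],\qquad |S|\le k.$$

Let $\mathcal F_k(\tau)$ consist of the functions bounded by $B$ in absolute value that have these restricted CATEs. Let $[\gamma_\ell^k(x),\gamma_u^k(x)]$ be the range of their values at $x$. For $k=0$, this is the interval in Theorem 1 of Yamin et al.

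A function has *degree at most $k$* if it is a sum of functions that each involve at most $k$ coordinates of $w$. Call $f$ *$k$-invisible* if $\mathbb E[f\mid V,W_S]=0$ whenever $|S|\le k$. Equivalently, given $V$, it is orthogonal to every function of degree at most $k$. Define
$$u_k(x)=\max\{f(x): f\text{ is }k\text{-invisible},\ |f|\le1\},\qquad U_k=\mathbb E\,u_k(X).$$

A policy $\pi(x)\in[0,1]$ has regret $\mathbb E[\max(\tau,0)-\pi\tau]$. Consider all designs with budget $k$ and all rules that turn the distribution of the study data into a policy. Let $R_k$ be the smallest worst-case regret over outcome laws, divided by $B/2$. A coin toss achieves the value $1$.

## 3 Methodology

Proofs are in the Appendix.

### 3.1 Partial identification bounds

Invisible functions govern both width and regret.

**Lemma 1.**

(a) We have $\gamma_u^k(x)-\gamma_\ell^k(x)\le2Bu_k(x)$, with equality when $\tau=0$.

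(b) There are two-valued outcome laws $P_f$, with CATE $f$, such that all $f\in\mathcal F_k(\tau)$ give the same data distribution under every design with budget $k$.

(c) If $f$ is $k$-invisible and $|f|\le1$, then $\mathbb E|f|\le R_k\le U_k$.

Thus $2BU_k$ is the best achievable worst-case average width. By (b), neither adaptive designs nor the full outcome distribution can improve it. Until Section 3.3 we make the following assumption, which holds in the simulation model of Yamin et al.

**Assumption (Conditional Independence):** Given $V$, the $W_j$ are independent, and $\nu_j=\mathbb P(W_j=w_j\mid V=v)\in(0,1)$.

The original bounds are narrow when the patient's cell makes up most of its stratum. Several forms let us build a weighted stratum in which it does.

**Theorem 1.** Fix $x$ and a set $J$ of at most $k$ coordinates. Let $N$ be a sum of independent Bernoulli($1-\nu_j$) variables over $j\notin J$, and put
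$$\bar\nu=\mathbb P(|J|+2N\le k).$$
There is an explicit weighted mean $\bar\tau$ of $\tau(v,\cdot)$, identified by the rotating design, such that
$$\frac{\bar\tau-B(1-\bar\nu)}{\bar\nu}\le\tau(x)\le\frac{\bar\tau+B(1-\bar\nu)}{\bar\nu}.$$

At $k=0$ we have $\bar\nu=\nu(v,w)$, and clipping to $[-B,B]$ recovers the original bounds. For $J=\{j:\nu_j\le1/2\}$, the mean of $|J|+2N$ is
$$\kappa(x)=\sum_{j=1}^d\min\{1,\,2(1-\nu_j)\}.$$

### 3.2 The threshold

Our main result shows that no method works with a substantially smaller budget than $\kappa(x)$.

**Theorem 2.** Fix $x$ and write $\kappa=\kappa(x)$.

(a) If $k>\kappa$, then $u_k(x)\le\exp\{-c(k-\kappa)^{3/2}/\sqrt k\}$.

(b) If $k<\kappa$, then $u_k(x)\ge1-C\kappa/(\kappa-k)^3$.

(c) Suppose $|\tau|\le(1-\eta)B$ with $0<\eta\le1$. If $k\le\kappa-C\sqrt d\log(2/\eta)$, then
$$[\gamma_\ell^k(x),\gamma_u^k(x)]=[-B,B].$$

(d) Suppose every $\nu_j$ equals a fixed number in $(1/2,1)$ and $d\to\infty$. Then $u_k(x)\to0$ if and only if $(k-\kappa)/\kappa^{1/3}\to+\infty$.

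Parts (a) and (b) confine the transition to a window of order $\kappa^{1/3}$, and (d) shows that this order is exact. Part (c) shows that failure is not special to a null effect. For every CATE bounded away from $\pm B$, the bounds exclude no value at all.

The extremes of pointwise bounds need not be attainable together. Here, however, a single invisible function is nearly extreme at essentially all patients below their thresholds. This gives the same threshold for treatment decisions.

**Theorem 3.** Suppose the $W_j$ are binary. For every $L>0$,
$$\mathbb P\{\kappa(X)\ge k+L\}-\frac{Cd}{L^3}\le R_k\le U_k\le\mathbb P\{\kappa(X)>k-L\}+\frac{Cd}{L^3}.$$
In particular, let the $W_j$ be Bernoulli($p$) given $V$, with $p\in(0,1/2)$ fixed. If
$$k=(3p-2p^2)d+z(1-2p)\sqrt{p(1-p)d}+o(\sqrt d),$$
then $R_k$ and $U_k$ both tend to $1-\Phi(z)$, where $\Phi$ is the standard normal distribution function.

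Savings of this size require many different forms.

**Proposition 1.** Let the $W_j$ be Bernoulli($p$) given $V$, with $0<p\le1/2$, and let $\epsilon>0$. There is $c'=c'(p,\epsilon)>0$ such that the following holds for large $d$. At $\tau=0$, the restricted CATEs of any $e^{c'd}$ or fewer sets, each of size at most $(1-\epsilon)d$, leave the bounds equal to $[-B,B]$ at every $x$.

### 3.3 Dependent covariates

We now drop independence and work in one stratum of $V$, with $W\in\{0,1\}^d$.

**Theorem 4.**

(a) Choose $r_j\in(0,1]$, and set $\lambda_j(0)=r_j$, $\lambda_j(1)=1/r_j$ and $\Lambda(w)=\sum_j\lambda_j(w_j)$. For every law of $W$ and every $L>0$,
$$U_k\le\mathbb P\{\Lambda(W)>k-L\}+\frac C{L^2}\sum_j\{1+\mathbb E\lambda_j(W_j)^2\}.$$

(b) Let $0<p_j\le1/2$ and $\sigma=2\sum_j\sqrt{p_j(1-p_j)}$. If $k<\sigma$, some law within total variation distance $\exp\{-(\sigma-k)^2/(4d)\}$ of $\bigotimes_j\mathrm{Bernoulli}(p_j)$ has $R_k=U_k=1$.

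To compare the two parts, suppose $W_j$ has prevalence $p_j$ and take $r_j=\sqrt{p_j/(1-p_j)}$. Then $\mathbb E\Lambda=\sigma$ under any dependence, and the last term in (a) is $2Cd/L^2$. Whenever $\Lambda$ concentrates, a budget slightly above twice the sum of the standard deviations suffices. Part (b) shows that the factor two cannot be lowered.

**Corollary 1.** Let $k/d\to\varrho\in(0,1)$ and fix $0<p\le1/2$. The suprema of $R_k$ and of $U_k$, over all laws with $\max_j\mathbb P(W_j=1)\le p$, both converge to
$$\min\left\{1,\ \frac{2p}{1-\sqrt{1-\varrho^2}}\right\}.$$

### 3.4 Bounds in a sensitivity model

Yamin et al. also consider the restriction $|\tau(v,w)-\tau_\emptyset(v)|\le\delta$. Suppose $|\tau_\emptyset|+\delta\le B$. Two compatible CATEs then differ by an invisible function bounded by $2\delta$, so the width is at most $2\delta u_k(x)$. Equality holds when $\tau$ does not depend on $w$, since $\tau_\emptyset\pm\delta f$ is then compatible for every invisible $f$ with $|f|\le1$. The thresholds for worst-case width are therefore the same for every such $\delta>0$.

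## 4 Examples

**Setup:** We take independent Bernoulli($p$) covariates and $\tau=0$, and report widths as fractions of $2B$. All values are calculated from formulas.

**Baselines:** The first baseline applies the bounds of Yamin et al. to one fixed form with $k$ covariates. The second intersects those bounds over all such forms. Both are vacuous for every patient once $(1-p)^{d-k}\le1/2$.

**Results:** Gains appear in small problems. For $d=3$, $k=2$ and $p=0.1$, the baselines have average widths $0.2$ and $0.112$. The invisible functions are the multiples of $(-1)^{w_1+w_2+w_3}/\nu(w)$, so $U_2=8p^3=0.008$. For $d=10$, $k=4$, $p=0.05$ and $w=0$, both baselines have width $0.360$, while Theorem 1 gives $0.012$.

The table gives the limiting fraction of covariates that must be recorded for the average width to vanish. Its last column allows any dependence under which $d^{-1}\sum_jW_j\to p$ in probability.

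| $p$ | Either baseline | Optimal, independent | Optimal, worst dependence |
|---|---|---|---|
| 0.01 | 1 | 0.030 | 0.199 |
| 0.05 | 1 | 0.145 | 0.436 |
| 0.10 | 1 | 0.280 | 0.600 |
| 0.25 | 1 | 0.625 | 0.866 |

## 5 Discussion

Marginal consistency can tolerate a constant fraction of missing covariates, and we have determined that fraction. Our lower bounds hold at every sample size. They are worst-case statements over outcome laws, and special outcome distributions can permit narrower bounds. Our upper bounds concern identification with a known covariate law, and we do not give optimal estimation rates. Proposition 1 shows that the full gain needs exponentially many forms, so direct use is most plausible for moderate $d$. When independence is only approximately credible, Theorem 4 is the appropriate guide.

## References

- Beals, R., Buhrman, H., Cleve, R., Mosca, M. and de Wolf, R. (2001). Quantum lower bounds by polynomials. *J. ACM*.
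- Beigi, S. and Taghavi, L. (2020). Quantum speedup based on classical decision trees. *Quantum*.
- Benjamini, I., Gurel-Gurevich, O. and Peled, R. (2012). On k-wise independent distributions and Boolean functions. arXiv:1201.3261.
- Bun, M. and Thaler, J. (2022). Approximate degree in classical and quantum computing. *Found. Trends Theor. Comput. Sci.*
- Cross, P. and Manski, C. (2002). Regressions, short and long. *Econometrica*.
- Duncan, O. and Davis, B. (1953). An alternative to ecological correlation. *Amer. Sociol. Rev.*
- Li, S., Litvin, V. and Manski, C. (2022). Partial identification of personalized treatment response with trial-reported analyses of binary subgroups. arXiv:2208.03381.
- Linial, N. and Nisan, N. (1990). Approximate inclusion-exclusion. *Combinatorica*.
- Paturi, R. (1992). On the degree of polynomials that approximate symmetric Boolean functions. *STOC*.
- Peled, R., Yadin, A. and Yehudayoff, A. (2008). The maximal probability that k-wise independent bits are all 1. arXiv:0801.0059.
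- Polyanskiy, Y. and Samorodnitsky, A. (2016). Improved log-Sobolev inequalities, hypercontractivity and uncertainty principle on the hypercube. arXiv:1606.07491.
- Raghunathan, T. and Grizzle, J. (1995). A split questionnaire survey design. *JASA*.
- Rakhmanov, E. (2007). Bounds for polynomials with a unit discrete norm. *Ann. of Math.*
- Yamin, K., Sharma, V., Kennedy, E. and Wilder, B. (2024). Accounting for missing covariates in heterogeneous treatment estimation. arXiv:2410.15655.

## 6 Appendix

After Section 6.1 we condition on $V=v$ and suppress it. The constructions are measurable functions of $\nu(v,\cdot)$, so they can be applied in each stratum and then averaged.

### 6.1 Proof of Lemma 1

(a) Two members of $\mathcal F_k(\tau)$ differ by an invisible function bounded by $2B$. The set $\mathcal F_k(0)$ is $B$ times the symmetric set that defines $u_k$.

(b) Given $X$, let $(Y^1,Y^0)=(b,a)$ with probability $\{1+f(X)/B\}/2$, and $(a,b)$ otherwise. The CATE is $f$. The law of $(A,Y,W_S)$ given $V$ depends on $f$ only through $\mathbb E[f\mid V,W_S]$. Given $V$ and the earlier records, the probability of a record containing $W_S$ is this law times factors determined by the design. Induction over participants proves the claim.

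(c) By (b), a rule returns the same policy under the CATEs $Bf$ and $-Bf$. Its two regrets sum to $B\,\mathbb E|f|$, which gives the lower bound.

For the upper bound, use the rotating design. If the bounds determine the sign of $\tau(x)$, follow that sign. Otherwise treat with probability $\gamma_u^k/(\gamma_u^k-\gamma_\ell^k)$. The regret at $x$ is then at most
$$\frac{\gamma_u^k|\gamma_\ell^k|}{\gamma_u^k+|\gamma_\ell^k|}\le\frac{\gamma_u^k-\gamma_\ell^k}4\le\frac B2u_k(x).\qquad\square$$

### 6.2 Proof of Theorem 1

Put $e_j(y)=\mathbf 1\{y_j=w_j\}/\nu_j-1$. The variables $e_j(W)$ are independent and centered, and $\mathbb Ee_j^2=e_j(w)=(1-\nu_j)/\nu_j$. Define
$$g=\sum_{T\subseteq J^c:\ |J|+2|T|\le k}\ \prod_{j\in T}e_j.$$
Orthogonality gives $\mathbb Eg^2=g(w)=\bar\nu/\prod_{j\notin J}\nu_j$. Hence
$$\Omega(y)=\frac{\mathbf 1\{y_J=w_J\}\,g(y)^2}{g(w)\prod_{j\in J}\nu_j}$$
is nonnegative, has mean one, and satisfies $\nu(w)\Omega(w)=\bar\nu$.

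Since $\Omega$ has degree at most $k$, write $\Omega=\sum_{|S|\le k}\Omega_S(y_S)$. Then $\bar\tau=\mathbb E[\Omega\tau]=\sum_S\mathbb E[\Omega_S\tau_S]$ is identified. Finally, $|\bar\tau-\bar\nu\tau(w)|\le B(1-\bar\nu)$. $\square$

### 6.3 Proof of Theorem 2(a)

Let $f$ be $k$-invisible with $|f|\le1$. Put $J=\{j:\nu_j\le1/2\}$ and $k'=k-|J|$. Condition on $W_J=w_J$, so that $f$ is $k'$-invisible in the remaining coordinates. All sums and products below run over $j\notin J$. With $p_j=1-\nu_j<1/2$, we have $k'-2\sum p_j=k-\kappa$.

For $z\in\mathbb C$, let $g_j=\nu_j^{-1/2}$ if $W_j=w_j$, and $g_j=\nu_j^{1/2}z$ otherwise. Then
$$H(z)=\mathbb E\Big[f\prod g_j^2\Big]$$
is an even polynomial with $H(0)=f(w)$. Also,
$$|\mathbb Eg_j|^2=\nu_j|1+p_jz|^2,\qquad\mathbb E|g_j-\mathbb Eg_j|^2=p_j|1-\nu_jz|^2.$$

Fix $z$ with $|z|=\rho\le1$ and $\xi=\operatorname{Re}z\ge0$. Consider
$$F(\zeta)=\mathbb E\Big[f\prod\{\mathbb Eg_j+\zeta(g_j-\mathbb Eg_j)\}^2\Big].$$
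The coefficient of $\zeta^m$ in the product has degree at most $m$. Invisibility therefore makes $F(\zeta)/\zeta^{k'}$ a polynomial. The maximum principle on $|\zeta|\le e^\xi$, together with $|f|\le1$ and independence, gives
$$|H(z)|=|F(1)|\le e^{-k'\xi}\prod D_{p_j}(z),$$
where
$$D_p(z)=(1-p)|1+pz|^2+pe^{2\xi}|1-(1-p)z|^2.$$

On the compact set $0\le p\le1/2$, $|z|\le1$, we have $D_p\ge1/8$. Thus $\log D_p$ is smooth in $(p,\operatorname{Re}z,\operatorname{Im}z)$. It vanishes at $p=0$, so its third derivatives in the last two variables are $O(p)$. Taylor expansion gives, uniformly,
$$\log D_p(z)=2p\xi+p(1-p)(\rho^2-2\xi^2)+O(p\rho^3).$$
Since $H$ is even and $\sum p_j\le k$, on the whole circle $|z|=\rho$ we obtain
$$\log|H(z)|\le-(k-\kappa)|\xi|+(\rho^2-2\xi^2)\sum p_j\nu_j+Ck\rho^3.$$

The middle term averages to zero over the circle. Subharmonicity of $\log|H|$ yields
$$\log|f(w)|\le-\frac2\pi(k-\kappa)\rho+Ck\rho^3.$$
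Take $\rho=c_0\sqrt{(k-\kappa)/k}$, where $0<c_0\le1$ and $Cc_0^2\le1/\pi$. $\square$

### 6.4 Constructing invisible effects

For $0\le\theta<1$, let $h_\theta(s)=(s+\theta)/(1+\theta s)$, and set $h_1=1$. Each $h_\theta$ is analytic on a neighborhood of the closed unit disc and has modulus one on the unit circle.

**Lemma 2.** With $\beta=(1-\theta)/(1+\theta)$, for all real $t$,
$$|h_\theta(e^{it})-e^{i\beta t}|\le(1-\beta)|t|^3/4.$$

*Proof.* By symmetry take $t\ge0$. For $t<\pi$, the argument of $h_\theta(e^{it})$ is $2\arctan(\beta\tan(t/2))$. Its difference from $\beta t$ is concave in $\beta\in[0,1]$, vanishes at both endpoints, and has derivative $\sin t-t$ at $\beta=1$. The difference therefore lies between $0$ and $(1-\beta)(t-\sin t)\le(1-\beta)t^3/6$.

In particular, the argument lies between $\beta t$ and $t$. By symmetry, continuity and periodicity, $|h_\theta(e^{it})-e^{it}|\le(1-\beta)\pi$ for all $t$. For $t\ge\pi$, the required difference is thus at most $(1-\beta)(\pi+t)\le(1-\beta)t^3/4$. $\square$

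For smooth, compactly supported $\varphi$, use the convention $\varphi(z)=\int e^{izt}\hat\varphi(t)\,dt$. Write $\chi(y)=(-1)^{\sum_jy_j}$.

**Lemma 3.** Let the $W_j$ be independent Bernoulli($p_j$), with $0<p_j\le1/2$. Let $\varphi$ be real, smooth and compactly supported, and zero on $(-\infty,k]$. There is a real $k$-invisible $f$ such that, for every $y$,
$$|f(y)|\le\int|\hat\varphi|,\qquad|f(y)-\chi(y)\varphi(\kappa(y))|\le\frac{\kappa(y)}4\int|t|^3|\hat\varphi(t)|\,dt.$$

*Proof.* Put $\theta_j=p_j/(1-p_j)$ and expand
$$G_s(y)=\chi(y)\prod_{j:y_j=0}h_{\theta_j}(s)=\sum_{m\ge0}f_m(y)s^m.$$
The coefficients are real, and the series converges absolutely on the unit circle.

Coordinate $j$ contributes the factor $h_{\theta_j}(s)$ or $-1$. Its mean, $(1-p_j)h_{\theta_j}(s)-p_j$, vanishes at $s=0$. So for $|S|\le k$, the function $\mathbb E[G_s\mid W_S]$ has a zero of order at least $d-k$ at $s=0$. Hence $f_m$ is $k$-invisible for $m<d-k$, and so is
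$$f(y)=\sum_{m\ge0}\varphi(d-m)f_m(y)=\int e^{idt}G_{e^{-it}}(y)\hat\varphi(t)\,dt.\tag{1}$$

The first bound follows from $|G_{e^{-it}}|=1$. For the second, note that $\beta_j=1-2p_j$ and $\kappa(y)=d-\sum_{j:y_j=0}\beta_j$. Applying Lemma 2 to each factor gives
$$|e^{idt}G_{e^{-it}}(y)-\chi(y)e^{i\kappa(y)t}|\le\frac{|t|^3}4\sum_{j:y_j=0}2p_j\le\frac{\kappa(y)|t|^3}4.$$
Integrate against $|\hat\varphi|$. $\square$

We use two kinds of cutoff.

*The bump.* Fix a smooth $\varphi_0\ge0$, supported in $[-1,1]$, with $\varphi_0(0)=1$ and $\hat\varphi_0\ge0$. The normalized self-convolution of a nonnegative even bump has these properties. Every translate and dilate $\varphi$ of $\varphi_0$ has $\int|\hat\varphi|=1$.

*The plateau.* Fix a smooth nondecreasing $\psi$ that is zero on $(-\infty,0]$ and one on $[1,\infty)$. For $z_1\le z_2$, put
$$\varphi(z)=\psi\Big(\frac{z-z_1}L\Big)-\psi\Big(\frac{z-z_2}L\Big).\tag{2}$$
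This function takes values in $[0,1]$, equals one on $[z_1+L,z_2]$, and vanishes outside $(z_1,z_2+L)$. Its $n$th derivative is a difference of two translates of $L^{-n}\psi^{(n)}(\cdot/L)$. Therefore
$$\int|t|^n|\hat\varphi(t)|\,dt\le C/L^n,\qquad n=2,3.\tag{3}$$

### 6.5 Proof of Theorem 2(b)–(d)

(b) Replace each $W_j$ by $\mathbf 1\{W_j\ne w_j\}$. This preserves $\kappa(x)$. By independence, an invisible function of these indicators is also invisible as a function of $W$. After relabeling levels, Lemma 3 applies.

Take $\varphi(z)=\varphi_0((z-\kappa)/(\kappa-k))$. The resulting $f$ satisfies $|f|\le1$ and $|f(w)|\ge1-C\kappa/(\kappa-k)^3$. Change its sign if necessary.

(c) Let $D=\lceil\sqrt d\log(8/\eta)\rceil$. If the constant in (c) is large enough, part (b) gives a $(k+D)$-invisible $f$ with $|f|\le1$ and $f(w)\ge1/2$. With $T_D$ the Chebyshev polynomial and $\operatorname{dist}$ the Hamming distance, put
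$$Q(y)=\frac{T_D\big(1+2\{1-\operatorname{dist}(y,w)\}/d\big)}{T_D(1+2/d)}.$$
The denominator is at least $\frac12(1+2/\sqrt d)^D\ge\frac12e^{D/\sqrt d}\ge4/\eta$. Thus $Q(w)=1$, and $|Q|\le\eta/4$ elsewhere.

Since $Q$ has degree at most $D$, the function $g=fQ/f(w)$ is $k$-invisible. It equals one at $w$ and is bounded by $\eta/2$ elsewhere. For each $t\in[-B,B]$, the function $\tau+\{t-\tau(w)\}g$ lies in $\mathcal F_k(\tau)$ and equals $t$ at $w$.

(d) Sufficiency follows from (a), since $\kappa$ is proportional to $d$. For necessity, let $\beta=2\nu_1-1$ and $L=\{d\beta(1-\beta^2)/4\}^{1/3}$, which is proportional to $\kappa^{1/3}$. After the reduction in (b), $w=0$. The expansion
$$2\arctan(\beta\tan(t/2))=\beta t+\beta(1-\beta^2)t^3/12+O(t^5)$$
shows that $e^{i(d-\kappa)t/L}G_{e^{-it/L}}(0)\to e^{-it^3/3}$ for each $t$.

Fix $M\ge0$ and take $\varphi(z)=\varphi_0((z-\kappa)/L-M-1)$. The function in (1) is bounded by one and is $k$-invisible for every $k\le\kappa+ML$. Dominated convergence and the Fourier representation of the Airy function give
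$$f(0)\to\int e^{-i\{t^3/3+(M+1)t\}}\hat\varphi_0(t)\,dt=\int\varphi_0(z)\operatorname{Ai}(z+M+1)\,dz.$$
This limit is positive, because $\operatorname{Ai}>0$ on $[0,\infty)$. So $u_k(x)$ stays away from zero along any subsequence on which $(k-\kappa)/\kappa^{1/3}$ is bounded above. $\square$

### 6.6 Proofs of Theorem 3 and Proposition 1

*Theorem 3.* If $\kappa(x)\le k-L$, Theorem 2(a) gives $u_k(x)\le\exp(-cL^{3/2}/\sqrt d)\le Cd/L^3$. This proves the upper bound.

For the lower bound, relabel levels so that $p_j\le1/2$. Apply Lemma 3 to (2) with $z_1=k$ and $z_2=k+L+d$. By (3), there is an invisible $f$ with $|f-\chi\,\varphi(\kappa)|\le\epsilon=Cd/L^3$ everywhere. Then $f/(1+\epsilon)$ is bounded by one, and its absolute value is at least $1-2\epsilon$ wherever $\kappa\ge k+L$. Apply Lemma 1(c).

For a common prevalence, $\kappa(X)=2pd+(1-2p)\sum_jW_j$. Take $L=d^{2/5}$ and use the central limit theorem. $\square$

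*Proposition 1.* Choose $m$ with $(1-p)^m\le1/2$. Draw $n=\lfloor\epsilon d/(2m)\rfloor$ disjoint random blocks of $m$ coordinates. Given the earlier blocks, each block avoids a specified form $S$ with probability at least $(\epsilon/2)^m$. So $S$ meets every block with probability at most $\exp\{-n(\epsilon/2)^m\}$. For small $c'$, a union bound gives blocks such that every form avoids at least one of them.

On each block, the pattern of $w$ has some probability $\nu'\le1/2$. Take the function equal to $1$ on that pattern and to $-\nu'/(1-\nu')$ elsewhere. The product of these centered functions is bounded by one and equals one at $w$. It has conditional mean zero given each form. Its multiples by numbers in $[-B,B]$ are therefore all compatible with $\tau=0$. $\square$

### 6.7 Proofs of Theorem 4 and Corollary 1

*Theorem 4(a).* We approximate all cell indicators at once by functions of degree at most $k$. For one coordinate, write $r=r_j$ and $\alpha=(1-r)/(1+r)$. Define a matrix with rows and columns indexed by $\{0,1\}$:
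$$M_{j,s}=\begin{pmatrix}h_\alpha(s)&\dfrac{\alpha(1-s)^2}{(1-\alpha s)^2}\\[2ex]0&\dfrac{(1-\alpha)^2s}{(1-\alpha s)^2}\end{pmatrix}.$$
It has three properties.

1. At $s=0$, its two columns are equal.
2. For $|s|=1$, each column has $\ell^1$ norm one, because $\alpha|1-s|^2+(1-\alpha)^2=|1-\alpha s|^2$.
3. With $\mathbf e_0,\mathbf e_1$ the standard basis, for all real $t$ and $y\in\{0,1\}$,
$$\|M_{j,e^{it}}(\cdot,y)-e^{i\lambda_j(y)t}\mathbf e_y\|_1\le C\{1+\lambda_j(y)^2\}t^2.$$

For $y=0$, the third property follows from Lemma 2 and $\min\{2,|t|^3/4\}\le t^2/2$.

For $y=1$, the two vectors have equal values and first derivatives at $t=0$, since $(1+\alpha)/(1-\alpha)=1/r$. Write $g(s)=(1-\alpha)/(1-\alpha s)$, so the column is $(\alpha(1-sg)^2,\,sg^2)$. On $|s|\le1+(1-\alpha)/2$ we have $|g|\le2$, and both entries are bounded by $16$. Cauchy's estimates bound their second derivatives in $t$ by $C/(1-\alpha)^2\le C/r^2$. Taylor's theorem proves the property.

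Now put $K_s(w,y)=\prod_jM_{j,s}(w_j,y_j)$. By the first property, the coefficient $[s^m]K_s(w,y)$ has degree at most $m$ in $y$. Telescoping the product and using the other two properties gives
$$\sum_w\big|K_{e^{it}}(w,y)-e^{i\Lambda(y)t}\mathbf 1\{w=y\}\big|\le Ct^2\sum_j\{1+\lambda_j(y_j)^2\}.\tag{4}$$

Take the plateau (2) with $z_1=-L$ and $z_2=k-L$. The function
$$Q_w(y)=\sum_{m\ge0}\varphi(m)[s^m]K_s(w,y)=\int K_{e^{it}}(w,y)\hat\varphi(t)\,dt$$
has degree at most $k$. By (3) and (4),
$$\sum_w|\mathbf 1\{w=y\}-Q_w(y)|\le\mathbf 1\{\Lambda(y)>k-L\}+\frac C{L^2}\sum_j\{1+\lambda_j(y_j)^2\}.\tag{5}$$

Every $k$-invisible $f$ satisfies $\nu(w)f(w)=\mathbb E[f(W)(\mathbf 1\{W=w\}-Q_w(W))]$. Hence
$$\nu(w)u_k(w)\le\mathbb E|\mathbf 1\{W=w\}-Q_w(W)|.$$
Sum over $w$ and use (5).

*Theorem 4(b).* Let $\nu^0$ be the product law. Expand $\sqrt{\nu^0}$ in the orthonormal Walsh basis for counting measure. The squared coefficients form a product law on subsets $T$, under which $j\in T$ with probability $1/2-\sqrt{p_j(1-p_j)}$. Thus $\mathbb E|T|=(d-\sigma)/2$.

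Let $g$ retain the terms with $2|T|<d-k$. By Hoeffding's inequality,
$$\|g\|_2^2=\langle g,\sqrt{\nu^0}\rangle=1-\epsilon,\qquad\epsilon\le e^{-(\sigma-k)^2/(2d)}.$$
The law $\nu^*=g^2/\|g\|_2^2$ has Hellinger affinity at least $\sqrt{1-\epsilon}$ with $\nu^0$. Their total variation distance is therefore at most $\sqrt\epsilon$.

If $Q$ has degree at most $k$, then $Qg^2$ has degree less than $d$, so $\sum_y\chi(y)Q(y)g(y)^2=0$. Hence $\chi$ is $k$-invisible under $\nu^*$. Lemma 1(c) gives $R_k=U_k=1$. $\square$

*Corollary 1.* Put $p^*=(1-\sqrt{1-\varrho^2})/2$, so that $2\sqrt{p^*(1-p^*)}=\varrho$. In Theorem 4(a), take every $r_j=\sqrt{p^*/(1-p^*)}$ and $L=d^{3/4}$. Then $\Lambda/d$ is an increasing affine function of $\bar W=d^{-1}\sum_jW_j$, equal to $\varrho$ at $\bar W=p^*$. By Markov's inequality, uniformly over the allowed laws,
$$R_k\le U_k\le\mathbb P\{\bar W>p^*-o(1)\}+o(1)\le\min\{1,p/p^*\}+o(1).$$

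Conversely, fix $p'\in(p^*,1/2)$ and $0<\omega<\min\{1,p/p'\}$. Let $\nu^*$ be the law constructed in (b) with every $p_j=p'$. Its prevalences are uniformly $p'+o(1)$. Let $\nu$ give weight $\omega$ to $\nu^*$ and weight $1-\omega$ to the point $0$. For large $d$, its prevalences are at most $p$.

Under $\nu$, the function $f=\omega\chi\nu^*/\nu$ is $k$-invisible and bounded by one, with $\mathbb E|f|=\omega$. So $U_k\ge R_k\ge\omega$. Let $\omega$ increase to its upper limit, and then let $p'\downarrow p^*$. $\square$
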